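# How Many Friends Must the Organizer Ask For? Strategyproof $k$-Coalitional Games on Directed Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organizer who divides agents into $k\ge 2$ non-empty coalitions often asks each agent to list at least $d$ friends, and promises that one of them will be in his coalition. An agent may exploit this promise by hiding friends. We ask how large $d$ must be for the organizer to keep the promise truthfully, when friendship is directed, she may use any lottery, and each agent maximizes the expected number of friends in his coalition. We show that no fixed $d$ suffices: with enough agents, every mechanism that keeps the promise can be manipulated by hiding friends. The answer changes if every agent appears on at most $\Delta$ lists. For fixed $k$, a requirement of $O(\log\Delta)$ names then admits an efficient strategyproof mechanism, whatever the number of agents. This is optimal under a mild balance condition, which holds if no coalition contains more than $90\%$ of the agents. For two coalitions and under this condition, the least $d$ that works for every number of agents is $\log_2\Delta\pm O(\log\log\Delta)$.

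## 1 Introduction

Dividing a population into a given number of groups is a basic task in coalition formation, and the division is often based on what the agents say about each other. In many schools, for example, every pupil names a few friends and is promised that at least one of them will be in his class [Alon, 2020; Minařík et al., 2022]. Waxman, Kraus and Hazon [2021] call this objective *At-least-1*. They show that in directed networks it resists an agent who invents friends, but that an agent who hides friends can improve his worst outcome.

The organizer has two natural defences. She can refuse short lists, since the promise constrains her less when a list is long. She can also choose among the partitions that keep the promise by a lottery that penalizes hiding. To our knowledge, it has not been asked whether these defences work. *How many names must the organizer require in order to keep her promise without rewarding a lie?*

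One might expect a constant to suffice. A random bisection fails an agent who lists $d$ friends with probability about $2^{-d}$, so the promise seems to give him very little power. Moreover, lists of length $64k$ already guarantee that the promise can be kept [Alon, 1996].

We show that no constant suffices, and that the answer is governed by *popularity*, the number of lists on which an agent appears. When popularity is high, the small power of each agent accumulates along chains of friendships. It creates groups that the organizer can rarely split, and a manipulator can use such a group to commit himself to a coalition. When popularity is limited, a small reward for every reported friend outweighs anything that a lie can achieve.

Table 1 lists the resulting bounds. For two balanced coalitions, the two regimes meet at popularity $2^d$, up to a factor polynomial in $d$.

| Networks | Mechanism | Necessary $d$ | Sufficient $d$ |
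|---|---|---|---|
| Popularity $\le\Delta$ | Balanced, $k=2$ | $\log_2\Delta-O(\log\log\Delta)$ | $\log_2\Delta+O(\log\log\Delta)$ |
| Popularity $\le\Delta$ | Balanced | $\log_2\Delta-O(\log\log\Delta)$ | $O(\log\Delta)$ |
| Popularity $\le\Delta$ | Any | $(1-o(1))\frac{\log\Delta}{\log\log\Delta}$ | $O(\log\Delta)$ |
| $n$ agents, any popularity | Any | $(1-o(1))\log_2\log_2 n$ | $O(\log n)$ |

*Table 1: The required list length, for directed networks and fixed $k\ge2$. In the first three rows the same $d$ must work for every number of agents. The lower bounds (Theorems 1 and 2) use only a manipulator who hides friends. The upper bounds (Corollary 1) hold against one who both hides and invents friends.*

## 2 Related Work

Waxman et al. [2021] introduced manipulation by adding or removing edges in $k$-coalitional games. They compare the best and worst solutions of an objective before and after a lie, and they impose no minimum list length. Their results therefore leave open whether some rule for selecting an At-least-1 solution is truthful. Barr et al. [2024] studied the complexity of finding these manipulations.

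Alon [2020] asked when a group of pupils can force the school to keep it together. Minařík et al. [2022] asked which pupils the school can separate. Using the Lovász Local Lemma, they showed that any two can be separated when popularity is at most $(2^{d-1}-e)/(ed)$. Our positive result applies in nearly the same range, and our negative result for balanced mechanisms begins just above it. Neither work considers an agent who maximizes his number of friends.

Wright and Vorobeychik [2015] and Flammini et al. [2017] designed strategyproof mechanisms for coalition formation with other goals, chiefly welfare. Li et al. [2023] studied fair partitions of known friendship networks. The theorem of Gibbard [1977] on strategyproof lotteries assumes unrestricted preferences, so it does not apply here.

Our proofs borrow several ideas. The negative results use the non-2-colourable set systems of Erdős [1964], in a process that resembles fixation in the Wright–Fisher model of genetic drift. They also use the principle that few independent players can be influential [Al-Najjar and Smorodinsky, 2000]. The positive result combines an insensitive procedure with a small strict incentive, an approach used by Nissim et al. [2012]. The insensitive procedure is the algorithm of Moser and Tardos [2010], as analyzed by Haeupler et al. [2011].

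## 3 Definitions

Let $A$ be a set of $n$ agents. A *network* assigns to every agent $a$ a *list* $L_a\subseteq A\setminus\{a\}$ of friends, and we view it as a directed graph. The *popularity* of an agent is his in-degree. Let $\mathcal G_n(d,\Delta)$ be the set of networks in which every list has at least $d$ names and every popularity is at most $\Delta$.

A *coalition structure* is a partition of $A$ into exactly $k\ge2$ non-empty coalitions. The utility of an agent is the number of his true friends in his coalition. A set of agents is *united* if it lies within one coalition. A *mechanism* maps every reported network in $\mathcal G_n(d,\Delta)$ to a lottery over coalition structures.

**Definition 1.** A coalition structure is *friendly* if every agent shares a coalition with someone on his reported list. A mechanism is *friendly* if it only outputs friendly coalition structures.

Thus, friendly mechanisms are exactly the rules, deterministic or randomized, for selecting a solution of At-least-1.

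**Definition 2.** A mechanism is *strategyproof* if no agent can increase his expected utility by changing his list, where the networks before and after the change belong to $\mathcal G_n(d,\Delta)$. It is *strategyproof against $m^-$* if this holds for changes that only remove names.

One false list raises each popularity by at most one. An organizer who knows that the true popularity is at most $\Delta$ can therefore cover every unilateral lie by using $\Delta+1$.

**Definition 3.** A mechanism is *balanced* if, on every network, two agents drawn independently and uniformly are placed in different coalitions with probability at least $1/10$.

For example, a mechanism is balanced if no coalition ever contains more than $90\%$ of the agents.

## 4 High Popularity

We begin with the negative results. We first build groups that are almost always united. We then build a gadget in which truthfulness forces two such groups into the same coalition. Enough gadgets leave the organizer no way to divide the agents.

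Throughout this section $d\ge k\ge2$, and
$$M=d^2 2^{d+2},\qquad S=2^{2d+3},\qquad \eta=\frac{d^{-2d}}{100},\qquad \varepsilon=\frac{\eta}{2^{12}d^6},\qquad t=\Big\lceil\ln\frac{2kS}{\varepsilon}\Big\rceil .$$

### 4.1 United Groups

A *pool* is a set of $2d^2$ agents who all have the same list of $d$ names. Every pool has $d$-subsets $T_1,\dots,T_M$ such that, in any 2-colouring of the pool, some $T_i$ is monochromatic [Erdős, 1964]. Indeed, for a fixed colouring a random $d$-subset is monochromatic with probability at least
$$\prod_{j=0}^{d-1}\frac{d^2-j}{2d^2-j}\ge 2^{-d-1}.$$
Hence $M$ independent subsets fail for some colouring with probability at most $2^{2d^2}e^{-2d^2}<1$.

Let $T$ be a set of $d$ agents. The *tree over $T$* is a complete $M$-ary tree of depth $(k-1)Mt$ whose nodes are disjoint pools of new agents. The members of the root pool list $T$. The members of the $i$-th child of a pool list that pool's subset $T_i$. The resulting popularity within the tree is at most $2d^2M=d^4 2^{d+3}$.

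**Lemma 1.** *Fix a friendly coalition structure of a network that contains the tree over $T$. If $T$ is united, then the whole tree lies in the coalition of $T$. In any case, a uniformly random leaf is united with probability at least $1-\varepsilon/(2S)$.*

*Proof.* A coalition that meets a pool also meets the list of that pool. This proves the first claim. It also shows that the set of coalitions meeting a pool can only shrink as we descend.

Suppose that a pool is not united. Colour the members of one of its coalitions white and its other members black. Some $T_i$ is monochromatic, so the $i$-th child meets strictly fewer coalitions. Thus, as long as the current pool is not united, a step to a random child reduces the number of coalitions with probability at least $1/M$.

Divide the random path to a leaf into $k-1$ blocks of $Mt$ steps. If the leaf is not united, then some block starts at a pool that is not united and contains no reduction. This has probability at most $(k-1)e^{-t}\le\varepsilon/(2S)$. ∎

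### 4.2 Competing Commitments

To use a leaf many times without making it popular, we attach to it a chain of *relays*. Each relay is a set of $d$ new agents. The members of the first relay list $d$ fixed members of the leaf, and the members of every later relay list the preceding relay. If the leaf is united in a friendly coalition structure, then all of its relays are in its coalition.

A *gadget* on an ordered pair of leaves $(X,Y)$, possibly equal, has $4d+2$ agents of its own. These are a relay $R$ from the chain of $X$, a relay $B$ from the chain of $Y$, two *leaders* $r$ and $b$, and two sets $F_r$ and $F_b$ of $d$ *followers* each. The leaders and followers have the following lists.

| Agent | Full list | Short list in a $B$-state | Short list in an $R$-state |
|---|---|---|---|
| $b$ | $B\cup\{r\}\cup F_r$ | $B$ | $F_r$ |
| $r$ | $R\cup\{b\}\cup F_b$ | $F_b$ | $R$ |
| member of $F_b$ | $R\cup B\cup\{b\}$ | $B$ | $R$ |
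| member of $F_r$ | $R\cup B\cup\{r\}$ | $B$ | $R$ |

In the *full state* everyone reports his full list. In a *$B$-state*, $b$ reports $B$, while $r$ and each follower report either the full list or the short list of that column. The *$R$-states* are symmetric, with $r$ reporting $R$. There are at most $S$ states in total. Only the full state contains a directed cycle, as can be seen in a $B$-state from the order $b,F_b,r,F_r$.

The intuition is that each leader can take the other with him. If $b$ commits to $B$, then truthfulness makes $F_b$ follow him, then $r$, and then $F_r$. Leader $b$ thus obtains all of his friends. Leader $r$ can do the same with $R$, so in the full state the organizer must unite the gadget. The difficulty is that she may answer a commitment by splitting $B$. We use many gadgets in random states, so that she cannot answer all of them.

Let $\mathcal X$ and $\mathcal Y$ each be the set of leaves of one or more trees. A *family* consists of $N\ge S/\varepsilon^2$ gadgets on every pair in $\mathcal X\times\mathcal Y$. Let $\Sigma$ consist of all $B$-states and $R$-states, with or without the full state. Fix all lists other than those of the family's leaders and followers.

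Consider the following experiment. Give the gadgets of the family independent uniform states from $\Sigma$, run the mechanism, and independently pick a uniform gadget $g$ of the family, with leaves $(X,Y)$. We write $\Pr$ for this experiment. We write $\Pr_\sigma$ for the variant in which $g$ is given the state $\sigma$ before the mechanism is run. Let $H$ be the event that $X$ and $Y$ are each united, and let $Q\subseteq H$ be the event that $X\cup Y$ is united.

**Lemma 2.** *Suppose that the mechanism is friendly and strategyproof against $m^-$ on all of these networks. Then:*

1. *For every $\sigma\in\Sigma$, $\Pr_\sigma[H]\ge1-\varepsilon$ and $|\Pr_\sigma[Q]-\Pr[Q]|\le\varepsilon$.*
2. *$\Pr_{\rm full}[g\text{ is united}]\ge1-\eta$.*

*Proof.* For $\sigma\in\Sigma$, the law $\Pr_\sigma$ is $\Pr$ conditioned on $g$ having state $\sigma$, which is an event of probability $1/|\Sigma|$. Under $\Pr$, the leaves of $g$ are uniform and independent of the coalition structure. Lemma 1 gives $\Pr[\neg H]\le\varepsilon/S$, and so $\Pr_\sigma[\neg H]\le\varepsilon$.

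Next, fix $(X,Y)$. For the $i$-th gadget on this pair, let $Z_i=|\Sigma|\cdot\mathbf 1[\text{its state is }\sigma]-1$. These variables are independent, with mean $0$ and variance at most $S$. The event $Q$ is the same for all $N$ gadgets. By the Cauchy–Schwarz inequality,
$$\Big|\mathbb E\Big[\mathbf 1_Q\cdot\frac1N\sum_i Z_i\Big]\Big|\le\sqrt{S/N}\le\varepsilon .$$
The average of this expectation over $(X,Y)$ is $\Pr_\sigma[Q]-\Pr[Q]$. This proves the first part.

For the second part, when $H$ holds we call the agents in the coalition of $Y$ *blue*. Then $B$ is blue, and $R$ is blue exactly when $Q$ holds. Let $z$ be $r$ or a follower. His full list is a disjoint union $R\cup W$ with $|W|=d+1$, and his short list in a $B$-state is contained in $W$. Let $K$ be the event that $H$ holds and all of $W$ is blue.

*Claim. If $\beta\ge\varepsilon$ and $\Pr_\sigma[\neg K]\le\beta$ in every $B$-state $\sigma$, then $\Pr_\sigma[K,\ z\text{ is not blue}]\le6d\beta$ in every $B$-state $\sigma$.*

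If $z$ reports his short list in $\sigma$, then friendliness makes him blue whenever $K$ holds. Otherwise, let $\sigma'$ be the $B$-state obtained by shortening his list. Let $u$ be the number of members of $R\cup W$ in his coalition. In state $\sigma'$ he is blue on $K$, so
$$u\ \ge\ d+1+d\,\mathbf 1_Q-(2d+1)\mathbf 1_{\neg K}.$$
If $K$ holds and he is not blue, then $u\le d$. Hence in state $\sigma$,
$$u\ \le\ d+1+d\,\mathbf 1_Q+d\,\mathbf 1_{\neg K}-\mathbf 1[K,\ z\text{ is not blue}].$$
Strategyproofness holds for every choice of $g$ and of the other gadgets' states, so $\mathbb E_\sigma u\ge\mathbb E_{\sigma'}u$. Together with the first part, this gives
$$\Pr\nolimits_\sigma[K,\ z\text{ is not blue}]\le2d\varepsilon+(3d+1)\beta\le6d\beta,$$
which proves the claim.

In every $B$-state, $H$ implies that $B\cup\{b\}$ is blue. We apply the claim to the members of $F_b$, then to $r$, and then to the members of $F_r$. In every $B$-state, the probability that $H$ fails or that an agent treated so far is not blue is successively at most
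$$\varepsilon,\qquad 7d^2\varepsilon,\qquad 49d^3\varepsilon,\qquad 343d^5\varepsilon .$$

Now let $g$ be in the full state. If $b$ hides all of his friends except $B$, the result is a $B$-state. In it he is separated from at most $(2d+1)\cdot343d^5\varepsilon\le1029d^6\varepsilon$ true friends in expectation. By strategyproofness, the same bound holds in the full state. By symmetry it holds for $r$ as well. Therefore, with probability at least $1-2058d^6\varepsilon\ge1-\eta$, both leaders are with all of their friends, and then $g$ is united. ∎

### 4.3 Coalitions of Arbitrary Size

We now show that no fixed list length is enough, even if the organizer may form very small coalitions.

**Theorem 1.** *Let $d\ge k\ge2$ and $\Delta\ge(2d)^{d+4}$. There is an $n_0$ with $\log_2\log_2n_0\le d+O(\log d)$ such that, for every $n\ge n_0$, no friendly mechanism on $\mathcal G_n(d,\Delta)$ is strategyproof against $m^-$. This holds even if friendliness is required only on networks that have a friendly coalition structure.*

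*Proof.* The *core* consists of $d$ layers of $d$ agents, arranged cyclically, and every agent in it lists the next layer. A *transversal* is a set with one agent from each layer. Attach a tree over each of the $d^d$ transversals. For every ordered pair of these trees, attach a family on their leaves, with $N=\lceil S/\varepsilon^2\rceil$.

Let $n_0$ be the number of agents so far. A tree has $M^{(k-1)Mt}$ leaves, so $\log_2n_0\le2^dd^{O(1)}$. To reach $n$ agents we add *padding*: we extend a sequence of $d$ core agents by new agents, each of whom lists the $d$ agents before him.

A core agent has popularity at most $2d^{d+1}+2d$, and every other agent has popularity at most $d^42^{d+3}$. Thus the network is in $\mathcal G_n(d,\Delta)$ for all states of the gadgets. It also has a friendly coalition structure. To obtain one, divide the core into $k$ non-empty unions of disjoint transversals. Then, in order of distance from the core, put every other agent with a friend who is closer to the core.

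Assume that a mechanism as in the statement exists. In each family, independently, choose a uniform gadget and give it the full state. Give all other gadgets independent uniform states among the $B$-states and $R$-states. We apply Lemma 2 to each family, conditioning on the states in the other families. Each chosen gadget fails to be united with probability at most $\eta$. There are $d^{2d}$ families and $d^{2d}\eta<1$. Hence some network has a friendly coalition structure in which all chosen gadgets are united.

Every coalition $C$ of this structure meets the core. To see this, start in $C$ and repeatedly move to a listed friend in $C$. At a leader of a chosen gadget, move to the relay that he lists, which is in $C$. Every directed cycle outside the core passes through such a leader, and no path leads from a relay to a leader. The walk must therefore reach the core. It then passes through all layers, so $C$ contains a transversal.

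Take transversals $T$ and $T'$ that lie in two different coalitions. By Lemma 1, their trees and the relays of those trees lie in these two coalitions. The chosen gadget of the family of $(T,T')$ contains a relay from each, and it is united. This is a contradiction. ∎

The objective Max-Egal maximizes the minimum utility. Whenever a friendly coalition structure exists, every structure that attains a positive fraction of the Max-Egal optimum is friendly. Theorem 1 therefore also rules out every mechanism that guarantees such a fraction in all of its outcomes.

### 4.4 Balanced Coalitions

The core above needs high popularity in order to prevent a thin coalition from avoiding all of the trees. For balanced mechanisms this is unnecessary.

**Theorem 2.** *Let $d\ge k\ge2$ and $\Delta\ge d^42^{d+3}$. For all sufficiently large $n$, no friendly balanced mechanism on $\mathcal G_n(d,\Delta)$ is strategyproof against $m^-$. This holds even if friendliness and balance are required only on networks where they can be met together.*

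*Proof.* The core now consists of $k$ disjoint cliques, each of $d+1$ agents who list one another. Attach one tree over $d$ members of each clique. Attach a single family, with $\mathcal X=\mathcal Y$ the set of all leaves. Take $N$ as large as $n$ allows, and use the remaining agents as padding that starts in one clique. For large $n$ we have $N\ge S/\varepsilon^2$, and at least $99\%$ of the agents belong to gadgets. All popularities are at most $d^42^{d+3}$.

Both requirements can be met for all states of the gadgets. Form one coalition from each clique, together with its tree, its relays and any padding. Put the leaders and followers of a gadget with $R$ if it is in an $R$-state, and with $B$ otherwise. This structure is friendly. The relays contain at least $n/3$ agents and are divided equally, so no coalition has more than $5n/6$ members.

Assume that a mechanism as in the statement exists, and apply Lemma 2 with the full state included in $\Sigma$. If $H$ holds and $g$ is united, then $Q$ holds. Hence
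$$\Pr[\neg Q]\le\Pr\nolimits_{\rm full}[\neg Q]+\varepsilon\le\eta+2\varepsilon\le3\eta .$$
Suppose that $Q$ holds. If $g$ is not in the full state, then it has no directed cycle, so friendliness puts all of $g$ in the coalition of $X$. The same is true if $g$ is in the full state and is united. Thus $g\cup X$ is united with probability at least $1-4\eta$.

Now draw two gadgets $g$ and $g'$ independently, with first leaves $X$ and $X'$. The pair $(X,X')$ is uniform and independent of the coalition structure, just as $(X,Y)$ is. Therefore $X\cup X'$ is united with probability at least $1-3\eta$, and $g\cup g'$ is united with probability at least $1-11\eta$.

All gadgets have the same size. Averaged over the random network, two independent uniform agents are thus separated with probability at most $11\eta+2/100<1/10$. The mechanism violates balance on at least one network, which is a contradiction. ∎

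## 5 Limited Popularity

We now show that the promise can be kept truthfully when popularity is lower. The mechanism first colours the agents so that every list contains every colour. A single report rarely affects this stage. It then lets every agent invite his listed friends to take his colour. Hiding a friend forfeits an invitation, while inventing a friend slightly weakens all of the other invitations.

### 5.1 The Mechanism

The mechanism has a parameter $\alpha\in[0,1/k)$. Let $w(s)=\frac{1}{2\Delta}\big(1+\frac1s\big)$, which is at most $1/\Delta$.

1. Every agent $a$ independently draws a *ticket*. It consists of a uniform colour $c_a\in\{1,\dots,k\}$ and an independent mark, which is *flexible* with probability $1/d$ and *firm* otherwise.
2. A list $L$ is *deficient* if some colour is held by at most $\alpha|L|$ of its firm members. While a deficient list exists, take the first agent who has one, and redraw the tickets of all members of his list.
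3. Independently, every agent $j$ picks a *host*. He picks each agent $a$ who lists him with probability $w(|L_a|)$, and himself with the remaining probability.
4. A firm agent keeps his ticket's colour, and a flexible agent takes the colour on his host's ticket. The coalitions are the resulting colour classes.

We use the following result of Moser and Tardos [2010] and Haeupler et al. [2011, Theorem 2.2].

**Resampling Theorem.** *Let $D_1,\dots,D_q$ be events determined by finitely many independent variables. For any event $D$ determined by these variables, let $\Gamma(D)$ be the set of indices $i$ such that $D_i$ shares a variable with $D$. Suppose that numbers $x_i\in(0,1)$ satisfy $\Pr[D_i]\le x_i\prod_{j\in\Gamma(D_i)}(1-x_j)$ for all $i$. Draw all variables, and while some $D_i$ holds, redraw the variables of the first such event. The expected number of redraws is at most $\sum_i x_i/(1-x_i)$. The probability that $D$ holds at any time is at most $\Pr[D]\prod_{j\in\Gamma(D)}(1-x_j)^{-1}$.*

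**Theorem 3.** *Let $d\ge16$ and $k\ge2$. Suppose that $\rho>0$ satisfies $\Pr[\mathrm{Bin}(s,\frac{1-1/d}{k})\le\alpha s]\le\rho^s$ for all $s\ge d$, and that*
$$64\,k\,d^3\Delta\,\rho^d\le1 .$$
*Then, for every $n$, the mechanism is strategyproof and balanced on $\mathcal G_n(d,\Delta)$, and it runs in expected polynomial time. It always forms $k$ non-empty coalitions and gives every agent $a$ more than $\alpha|L_a|$ listed friends.*

*Proof.* Let $x(s)=k(2^{1/d}\rho)^s$ and $x_0=x(d)$. The hypothesis says that $x_0\le1/(32d^3\Delta)$. In particular $2^{1/d}\rho\le e^{-2/d}$, so $x(s)$, $s\,x(s)$ and $s^2x(s)$ are non-increasing for $s\ge d$.

A set of $s\ge d$ agents is deficient under independent tickets with probability at most $k\rho^s$. It meets at most $s\Delta$ lists, and
$$(1-x_0)^{s\Delta}\ge(1-d\Delta x_0)^{s/d}\ge2^{-s/d}.$$
The Resampling Theorem therefore applies with the numbers $x(|L_a|)$. It also applies if one list is ignored in Step 2. In both cases it has the following consequences.

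- (i) A fixed set of $s\ge d$ agents is deficient at some time with probability at most $x(s)$.
- (ii) For an event determined by two tickets, its probability at the end of Step 2 is within $\delta=1/(100d)$ of its probability under independent tickets.

For (ii), apply the bound $(1-x_0)^{-2\Delta}\le1+4\Delta x_0\le1+\delta$ to the event and to its complement.

The expected number of redraws is at most $n$. After Step 2, every list $L$ has more than $\alpha|L|$ firm members of each colour, and they keep their colours. This proves the last sentence of the theorem. By (ii), two distinct agents are firm and have different colours with probability at least $\frac12(1-1/d)^2-\delta>0.4$. Hence the mechanism is balanced.

It remains to prove strategyproofness. Fix a manipulator $m$ with a true list $L$ of size $s$, and fix all other lists. For a report $L'$ of size $s'$, let $U(L')$ be his expected utility. Let $V(L')$ be his expected utility if Step 2 ignores his list, while Step 3 still uses it.

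Run the two versions of Step 2 with the same random draws. They coincide unless $L'$ is deficient at some time in the version that ignores it. By (i),
$$|U(L')-V(L')|\le s\,x(s'). \tag{1}$$

Consider the version that ignores the list of $m$, and let $y$ be his final colour. The joint law of the tickets and $y$ does not depend on his report. For $j\ne m$, the host of $j$ is independent of the tickets and of $y$. Listing $j$ moves probability $w(s')$ from the event that $j$ hosts himself to the event that $m$ hosts him. Therefore
$$V(L')=V_0+w(s')\sum_{j\in L\cap L'}\kappa_j, \tag{2}$$
where
$$\kappa_j=\Pr[j\text{ is flexible},\ y=c_m]-\Pr[j\text{ is flexible},\ y=c_j],$$
and neither $V_0$ nor $\kappa_j$ depends on $L'$.

If $m$ is firm, then $y=c_m$. Thus $\kappa_j$ is at least the probability that $j$ is flexible, $m$ is firm and $c_m\ne c_j$, minus the probability that both are flexible. It is at most the probability that $j$ is flexible. By (ii),
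$$\frac1{4d}\le\frac{1-1/d}{2d}-\frac1{d^2}-2\delta\le\kappa_j\le\frac1d+\delta\le\frac2d .$$

Let $L'\neq L$, and let $h=|L\setminus L'|$ be the number of hidden friends. By (2),
$$V(L')-V(L)=\frac{1}{2\Delta}\Big(\frac1{s'}-\frac1s\Big)\sum_{j\in L\cap L'}\kappa_j-w(s)\sum_{j\in L\setminus L'}\kappa_j .$$

Suppose first that $h\ge1$. Since $s-h\le s'$, we have $(s-h)(1/s'-1/s)\le h/s$. As $s\ge16$,
$$V(L')-V(L)\le\frac{h}{d\Delta}\Big(\frac1s-\frac18\Big)\le-\frac{h}{16d\Delta}.$$
The errors in (1) for the two reports sum to at most
$$s\,x(s)+(s'+h)x(s')\le(2d+h)x_0\le3dh\,x_0\le\frac{h}{16d\Delta}.$$
Hence $U(L')\le U(L)$.

Suppose now that $h=0$. Then $s'\ge s+1$, and
$$V(L')-V(L)\le-\frac1{8d\Delta(s+1)}\le-\frac1{16d\Delta s}.$$
The errors in (1) sum to at most $2s\,x(s)\le2d^2x_0/s\le1/(16d\Delta s)$. Again $U(L')\le U(L)$. ∎

### 5.2 At-least-1

**Corollary 1.** *Let $d\ge16$ and $k\ge2$. If*
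$$\Delta\le\frac1{200kd^3}\Big(\frac k{k-1}\Big)^d,$$
*then for every $n$ there is a friendly, balanced and strategyproof mechanism on $\mathcal G_n(d,\Delta)$.*

*Proof.* Take $\alpha=0$ and $\rho=1-(1-1/d)/k$. Then $\rho^d\le e(1-1/k)^d$, and $64e<200$. ∎

For $k=2$, a friendly, balanced and strategyproof mechanism thus exists for every $n$ if $\Delta\le2^d/(400d^3)$. By Theorem 2, none exists for large $n$ if $\Delta\ge8d^42^d$. Solving for $d$ gives the first row of Table 1. The other rows follow in the same way from Theorems 1 and 2 and Corollary 1, with $\Delta=n-1$ in the last row. Here we use the fact that a mechanism for a given $d$ also works for every larger $d$.

### 5.3 Max-Egal

For fixed $k$, lists that are longer by a constant factor allow a much stronger promise.

**Corollary 2.** *Let $d\ge16$, $k\ge2$ and $0<\tau\le1/k$. If $64kd^3\Delta\le e^{\tau^2d/2}$, then for every $n$ there is a balanced strategyproof mechanism on $\mathcal G_n(d,\Delta)$ that always gives every agent more than a $(1/k-\tau)$ fraction of his listed friends. In particular, every outcome attains this fraction of the Max-Egal optimum.*

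*Proof.* Take $\alpha=1/k-\tau$. The hypothesis implies $1/d\le\tau$, so $(1-1/d)/k-\alpha\ge\tau/2$. By Hoeffding's inequality we may take $\rho=e^{-\tau^2/2}$. Finally, the Max-Egal optimum is at most the length of the shortest list. ∎

## 6 Discussion

For two coalitions, the quantity $2^d$ appears on both sides for the same reason. Well below it, the organizer can put both coalitions on every list. No agent is then forced into a particular coalition, and small rewards are enough to control the incentives. Well above it, a network can force some list to lie within one coalition, and everyone who reports that list must join it. A single such event is rare, but it is never undone along a tree of pools, and so it eventually becomes typical.

This also explains why feasibility and truthfulness behave differently. To keep the promise, the organizer needs only $k$ disjoint directed cycles, and a constant list length provides them. To keep it truthfully, she must also give every agent as much as he could obtain by committing to a united group. Two agents with opposite commitments can then be satisfied only by merging their groups.

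Our negative results concern very large networks and a manipulator with full information, although no list in them has more than $2d+1$ names. They rule out a general guarantee, and do not show that a particular school is manipulable. Our positive results concern expected utility, and they do not produce coalitions of exactly equal size.

## 7 Conclusions and Future Work

We asked whether long lists and lotteries can make At-least-1 strategyproof on directed networks. No fixed list length can do so. With popularity at most $\Delta$ and fixed $k$, the length required by balanced mechanisms is $\Theta(\log\Delta)$, and for two coalitions it is $(1+o(1))\log_2\Delta$.

Three gaps in Table 1 remain open. These are the leading constant for $k\ge3$, the factor $\log\log\Delta$ when balance is not required, and the range between $\log\log n$ and $\log n$ when popularity is unrestricted. It would also be interesting to settle the question for undirected networks, where our trees of pools no longer force groups to unite.
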